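# PUBLIC PRICES CAN REPLACE THE PLANNER IN ACQUISITION GAMES WITH LONG UNSYNCHRONIZED HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study buy-only acquisition under stable transient impact when every agent has a hidden quota and a hidden time window. We ask whether public prices can do the work of a planner who sees the demand of each window as it opens.

Schedules that ignore the prices of the current episode can cost 5.19 times as much as the planner's, even with small agents, long windows and a known distribution of instances. Suppose instead that every agent spends a vanishing share of its quota on a probe driven by public coins, and places the rest by selfish price-gradient learning. For every finitely supported distribution, in the limit of long windows, the long-run cost is then within a factor 1.46 of the planner's. This factor tends to 1 as agents become small. For adversarial instances with long windows, the same factor multiplies the best competitive ratio of centralized online scheduling.

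Within a single episode, cooperating agents approach this ratio as windows grow, without knowing the impact parameters, and no online rule does better. Finally, for many equal-sized agents who know a finitely supported distribution and have long windows, probing and following the planner's solution is an approximate equilibrium against arbitrary deviations.

## 1 INTRODUCTION

Consider buyers who enter a market at different times, each with a quantity to acquire and a deadline of its own. Their purchases raise the price, and the increase fades geometrically. No buyer knows who else is present, how much they need, or when they must finish. The price is the only thing they all see.

Anonymous (2027) analyzes this game when all agents share one horizon. With equal quotas, the equilibrium then approaches uniform buying and the price of anarchy tends to 1. Moreover, agents can learn the equilibrium across episodes from price gradients. That paper also shows that one competitor entering midway forces linear regret within an episode, and it leaves open what can be guaranteed without a common horizon.

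**Main Question and Relation to Motivating Models.** With different windows, the efficient schedule of an agent depends on the hidden windows of the others. The natural benchmark is a planner who sees all demand on arrival but cannot see the future. We ask:

> *Can selfish agents who observe only prices do as well as this planner?*

We keep the price dynamics, buy-only actions, exact quotas and stability condition of Anonymous (2027). We add private windows, which may be arbitrarily correlated, and public coins.

**Contributions and Techniques.** We first show that learning a schedule for each type is not enough. Call a policy *price-blind* if it uses the agent's own window and quota but not the prices of the current episode. For some distribution with small agents and long windows, every price-blind profile costs at least 5.19 times as much as the planner (Theorem 3.1). The proof hides a demand peak so that, given an agent's window, all its periods look equally close to the peak.

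We then show how agents can read the hidden demand from prices within one episode. Each agent modulates a small part of its purchases by public random signs attached to its window. Correlating prices with these signs estimates the demand of every group of similar windows. The resulting loss does not grow with the horizon or the population. If all agents follow a common online scheduler run on these estimates, they approach its competitive ratio as windows grow (Theorem 4.1).

Our main result, Theorem 5.1, lets agents ignore the scheduler. They still probe, but each places the rest of its quota by a no-regret rule for its own cost. Let $\eta$ bound any agent's share of the demand on its window, and put

$$c(\eta):=\Big(\frac{1+\sqrt{1+\eta}}{2}\Big)^2,\qquad c(0)=1,\quad c(1)<1.46. \tag{1}$$

For i.i.d. instances from any finitely supported distribution, the long-run cost is at most $c(\eta)$ times the planner's in the limit of long windows. For adversarial instances, in the same limit, it is below 3.5 times the clairvoyant optimum, up to a sublinear regret term. Both bounds are smaller than 5.19 for agents of any size.

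Finally, the probe need not be enforced when there are many equal-sized agents who know the finitely supported distribution. For long windows, an approximately optimal profile is then an approximate equilibrium, even against deviations that fake the probe and change what others do (Theorem 6.1).

**Relation to Previous Work.** The across-episode learners of Kearns & Shi (2025), Hossain et al. (2026) and Anonymous (2027) fix their schedules before an episode starts. They are price-blind when a type consists of a window and a quota. The single-episode algorithm of Anonymous (2027) reacts to prices, but keeps a fixed quota in every block. Strehle (2017) treats unequal horizons under complete information. Moallemi et al. (2012) compute equilibria in which an arbitrageur infers one hidden quota from prices.

Without memory, the planner's problem is speed scaling with deadlines (Yao et al., 1995), whose algorithms we use as black boxes. Bansal et al. (2011) use nested windows to prove lower bounds for the uniform schedule, whereas Theorem 3.1 covers all price-blind policies. Shrinking and smoothing of schedules appear in Bamas et al. (2020).

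Revealing prices go back to Radner (1979), and announced trades to Admati & Pfleiderer (1991). Signaling through actions is used in multiplayer bandits (Boursier & Perchet, 2019) and in contention resolution with deadlines (Agrawal et al., 2020). Our estimator is a random-sign sketch (Charikar et al., 2002). Guiding learners by an optional recommendation is an idea of Balcan et al. (2013). Our efficiency argument is local smoothness, and $c(1)$ is its constant for linear congestion (Roughgarden & Schoppmann, 2015). Cominetti et al. (2009) give bounds that improve with small market shares.

## 2 Model, Notation and Preliminaries

Vectors indexed by $[T]=\{1,\dots,T\}$ are extended by zero to $\mathbb Z$, and $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise, constants in $O(\cdot)$ depend only on $(\kappa,\lambda,\gamma)$.

**The Acquisition Game.** An *instance* gives each agent $i\in[N]$ an interval $W_i\subseteq[T]$, its *window*, and a quota $B_i\ge0$. A schedule $x_i\ge 0$ is supported on $W_i$ and sums to $B_i$. Aggregate demand $q=\sum_i x_i$ produces prices $P=Aq$, where

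$$(Aq)_t=\kappa q_t+\lambda\sum_{s\ge1}\gamma^{s-1}q_{t-s},\qquad \kappa,\lambda>0,\quad 0<\gamma<1 .$$

Agent $i$ pays $\langle x_i,P\rangle$. Its gradient $g_i=P+A^\top x_i$ depends only on prices and its own schedule. The social cost is $J(q)=\langle q,Aq\rangle$. Throughout we assume the stability condition

$$\mu:=\kappa-\frac{\lambda}{1+\gamma}>0. \tag{A}$$

Let $\Lambda:=\kappa+\lambda/(1-\gamma)$. Then $\|A\|\le\Lambda$. By Lemma C.1 of Anonymous (2027), every finitely supported $v$ satisfies

$$\mu\|v\|^2\le J(v)\le\Lambda\|v\|^2. \tag{2}$$

We write $B_W$ for the total quota of the agents with window $W$. An instance has *concentration* at most $\eta$ if $B_i\le\eta B_{W_i}$ for all $i$. Every instance has concentration at most 1.

**Policies.** A profile is *price-blind* if each schedule depends only on the agent's identity, window and quota, and on possibly shared randomness independent of the current instance. A *price-responsive* policy may also use public coins and all earlier prices of the episode, including those before its window opens.

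**Benchmarks.** OPT is the least value of $J(q)$ over feasible profiles, and $\mathrm{OPT}_2$ is the least value of $\|q\|^2$.

Let $\mathcal D$ be a distribution of instances whose demand is not identically zero. The *planner* knows $\mathcal D$, learns $B_W$ when $W$ opens, and decides all purchases. Its least expected value of $J(q)$ is $\mathrm{ON}(\mathcal D)$, and its least expected value of $\|q\|^2$ is $\mathrm{ON}_2(\mathcal D)$.

A *scheduler* knows $T$, has no prior, and sees each agent when its window opens. It is *$R$-competitive* if $\|q\|^2\le R\,\mathrm{OPT}_2$ on every instance. Let $R^\star$ be the infimum of the ratios achievable for all $T$. We use two published results on speed scaling with quadratic power:

- Buying uniformly over every window is 8-competitive (Yao et al., 1995).
- The algorithm qOA, suitably tuned, is 2.4-competitive (Bansal et al., 2012). Hence $R^\star\le2.4$.

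Both are stated in continuous time. They apply here because summing work over each period keeps an algorithm online and cannot raise its cost.

**Long Windows.** The *$n$-stretch* of an instance replaces each period by a *block* of $n$ periods and multiplies all quotas by $n$. Trading rates therefore stay fixed while windows grow. We write $\mathcal D^{(n)}$ for the stretched distribution.

## 3 A Lower Bound for Price-Blind Learning

**Theorem 3.1.** *Let*

$$C_0:=\Big(\frac{\pi}{\pi-2\ln(1+\sqrt2)}\Big)^2=5.191\ldots$$

*For all $\varepsilon,\eta>0$ there is a finitely supported $\mathcal D$ of concentration at most $\eta$ with the following property. For all large $n$, we have $\mathrm{ON}(\mathcal D^{(n)})=\mathbb E[\mathrm{OPT}]$, and every price-blind profile on $\mathcal D^{(n)}$ satisfies*

$$\mathbb E[J(q)]\ge(C_0-\varepsilon)\,\mathrm{ON}(\mathcal D^{(n)}).$$

With i.i.d. episodes, the past is independent of the current instance. The bound therefore holds in every episode of every price-blind learning process, and at every price-blind Bayesian equilibrium.

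The proof, in Appendix B, places windows of many lengths around a hidden period. The position of that period within a window has density proportional to $(z(1-z))^{-1/4}$. Under this density, the expected inverse square root of the distance to the hidden period is the same at every point of the window. No timing can then avoid the congestion.

## 4 Learning the Hidden Demand within One Episode

Fix an integer $M\ge8$, let $\delta=M^{-3/4}$, and suppose that all windows have length at least $M^{10}$.

**Classes.** For a window $W$, let $H$ be the power of two with $MH\le|W|<2MH$. Then $H\ge M^8$. Divide time into consecutive *cells* of length $H$. Among the cells contained in $W$, let $D$ be the first and $D'$ the last. The cells between them form the *core* $U$, which has between $M-3$ and $2M-3$ cells.

The triple $c=(D_c,U_c,D'_c)$ is the *class* of $W$, and $H$ is its *level*. We consider the classes of all possible windows of length at least $M^{10}$, occupied or not. We write $B_c$ for the total quota in class $c$.

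**Timing.** In period $t$, agents first fix their ordinary purchases. Then an independent public uniform sign $\xi_{c,t}\in\{-1,1\}$ is drawn for each class with $t\in D_c$. Probe purchases are added, and the price is realized.

**Algorithm 1: Probe and recommendation for agent $i$ of class $c$ and level $H$**

*Require:* $M$ and an $R$-competitive scheduler, both common to all agents.

1. In each $t\in D_c$, buy $\delta B_i(1+\xi_{c,t})/H$. In the corresponding period of $D'_c$, buy $\delta B_i(1-\xi_{c,t})/H$. These purchases form the *probe* $p_i$.
2. For every class $c'$, of level $H'$, compute at the end of $D_{c'}$
$$Z_{c'}=\sum_{t\in D_{c'}}\xi_{c',t}P_t,\qquad Y_{c'}=\Big(\sum_{t\in D_{c'}}P_t^2\Big)^{1/2},\qquad b_{c'}=\max\{Z_{c'},0\}+(H')^{1/4}Y_{c'} .$$
3. Give the scheduler a virtual agent with window $U_{c'}$ and quota $b_{c'}$.
4. Let $\tilde y_c$ be the schedule of virtual agent $c$ divided by $b_c$, or uniform on $U_c$ if $b_c=0$. The *recommendation* is $y_c=F_M\tilde y_c$, where $(F_Mv)_t=\frac1M\sum_{s=0}^{M-1}v_{t-s}$.

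The probe sums to exactly $2\delta B_i$. The recommendation is computed online, sums to one, and stays inside the window. An agent *follows* it by playing $p_i+(1-2\delta)B_iy_c$.

The statistic $Z_c$ estimates $\kappa\delta B_c$. The unknown factor $\kappa$ is harmless, because agents use only proportions. The added margin protects against underestimation, which could lead the scheduler to squeeze a large class into a few periods.

**Theorem 4.1 (Single Episode).** *There are $M_0=M_0(\kappa,\lambda,\gamma)$ and $\varepsilon_M=O(M^{-1/4})$ such that the following hold.*

1. *Let $M\ge M_0$, and take any instance with windows of length at least $M^{10}$. Let agents observe $P=Aq+\nu$, where $\nu$ is square-integrable and $\nu_t$ is fixed before the coins of period $t$ are drawn. If all agents follow the recommendation, then*
$$\sqrt{\mathbb E[J(q)]}\le(1+\varepsilon_M)\sqrt{R\cdot\mathrm{OPT}}+\varepsilon_M\sqrt{\mathbb E\|\nu\|^2}.$$
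2. *Fix any $L$. Suppose a possibly randomized rule, which sees each agent on arrival, has $\mathbb E[J(q)]\le R'\cdot\mathrm{OPT}$ for all horizons and all instances with windows of length at least $L$. Then $R'\ge R^\star$.*

Thus, as windows grow, prices alone give the same optimal competitive ratio as full information about arrivals. The disturbance $\nu$ may be noise or the impact of adaptive outsiders. The proof is in Appendix C.

## 5 Selfish Learning across Episodes

We now consider $K$ episodes with no noise. Each starts with zero impact and has total quota at most a known $V$. Agents know $(\kappa,\lambda,\gamma)$.

A *unit policy* maps an agent's type and the earlier prices and coins to nonnegative purchases that sum to one over its window on every history. The recommendation is one example. A *table policy* is a unit policy whose purchase is a rational number determined by the window, the period, and finitely many fixed comparisons. Each comparison tests the agent's quota, or an already available $Z_c$, against a rational threshold. There are countably many table policies.

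**Algorithm 2: Price-gradient learning over policies for agent $i$**

*Require:* a countable library of unit policies $y^j$, prior weights $\alpha_j>0$ summing to one, and $G=2\Lambda V^2$.

For $k=1,\dots,K$:

1. Choose probabilities $\omega_j\propto\alpha_j\exp\big(-\sum_{s<k}\ell_j^s/(G\sqrt K)\big)$.
2. Play $x_i=p_i+(1-2\delta)B_i\sum_j\omega_jy^j$, evaluating all policies on the realized prices.
3. After the episode, set $g_i=P+A^\top x_i$ and $\ell_j^k=(1-2\delta)B_i\langle g_i,y^j\rangle$.

The weights are fixed during an episode, so the quota is met exactly. Regret is external, as in Anonymous (2027). The comparator is $z_i^j=p_i+(1-2\delta)B_iy^j$, with $y^j$ evaluated on the realized history and the other agents' purchases held fixed. Write $\mathcal J_K=\sum_{k\le K}\mathbb E[J(q^k)]$.

**Theorem 5.1 (Efficiency of Selfish Learning).** *Suppose all agents use Algorithm 2.*

1. *Every agent's regret against policy $j$ is at most $\rho_j:=G\sqrt K\,(1+\ln(1/\alpha_j))$.*
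2. *Let $M\ge M_0$, and let policy $j$ be the recommendation. Take any sequence of instances, possibly chosen from past play, with windows of length at least $M^{10}$ and concentration at most $\eta\le1$. Then*
$$\sqrt{\mathcal J_K}\le\big(1+O(M^{-1/4})\big)\Big(\sqrt{c(\eta)\,R\textstyle\sum_k\mathbb E[\mathrm{OPT}^k]}+\sqrt{N\rho_j}\Big).$$
3. *Let $\mathcal D$ be finitely supported, of concentration at most $\eta\le1$, and unknown to the agents. Draw episodes i.i.d. from $\mathcal D^{(n)}$, let $M=\lfloor n^{1/10}\rfloor$, and let the library contain all table policies. Then*
$$\limsup_{n\to\infty}\ \limsup_{K\to\infty}\ \frac{\mathcal J_K/K}{\mathrm{ON}(\mathcal D^{(n)})}\le c(\eta).$$

The proof is in Appendix D. It does not require play to converge, or any agent to adopt the recommendation. The difficulty is that selfish purchases disturb the estimates on which the comparator relies. We bound the effect of this disturbance by a vanishing multiple of the social cost itself, and absorb it.

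To see why we use probes, consider two long blocks and price-taking agents, with prices in units of $\Lambda$. One unit must be bought in the first block. A group that may use both blocks has total quota $B=1/2$ with probability $8/9$, and $B=2$ otherwise. If the group waits, a random member expects the price $\mathbb E[B^2]/\mathbb E[B]=1$. Waiting is therefore a best response, and early prices reveal nothing. The normalized cost is $5/3$, while the planner pays $29/18$.

## 6 Incentives to Probe

External regret ignores how others react to a deviation, and Theorem 5.1 takes the probe as given. We now remove both restrictions for large markets with a common prior.

Fix a finitely supported distribution of integer totals $(B_W)_W$. Obtain $\mathcal D_r$ by splitting each unit among $r$ agents of quota $1/r$. Their identities are drawn uniformly without replacement from a large enough population.

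**Theorem 6.1 (Efficient Approximate Equilibrium).** *Fix $\varepsilon>0$. For all large $r$, and then all large $n$, the noiseless single-episode game $\mathcal D_r^{(n)}$ has a price-responsive profile such that:*

1. *$\mathbb E[J(q)]\le(1+\varepsilon)\,\mathrm{ON}(\mathcal D_r^{(n)})$.*
2. *Conditional on its window, no agent can lower its expected cost by more than $\varepsilon$ per unit of quota through any deviation. A deviation may omit or fake the probe and may use the current coins. The other agents react to the prices it causes.*

The proof, in Appendix E, chooses $1/M\ll1/r\ll\delta$. One agent is then too small to corrupt an estimate, but too large to fit its quota into the quiet periods in which estimates are formed.

## 7 Conclusions and Open Questions

With a common horizon, near-efficiency needs no information. With private windows, price-blind learning can lose a factor above five. For long windows, small probes let prices carry the missing information, and small selfish learners approach the planner's cost.

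Our results have limits. The required window lengths are large, and we have not optimized the exponents. Part 3 of Theorem 5.1 is not uniform in $\mathcal D$, and its library is infinite, so it makes no claim about computation. Theorem 6.1 gives an approximate Bayesian Nash equilibrium, not a sequential one. We also do not know whether, without probes, every price-taking equilibrium in price-responsive policies beats the constant $C_0$.

## A Three Lemmas on Long Windows

The first lemma says that impact acts as the constant $\Lambda$ on slowly varying schedules.

**Lemma A.1 (Averaging).** *Let $F$ be the moving average $F_n$, or the operator that replaces each entry by the mean of its block of length $n$. For finitely supported $x,v$,*

$$\max\{\langle Fv,Ax\rangle,\ \langle x,AFv\rangle,\ \Lambda\langle x,Fv\rangle\}\le\big(1+O(n^{-1/2})\big)\sqrt{\Lambda J(x)}\,\|v\| .$$

*In particular, $\Lambda\|F^\top x\|^2\le(1+O(n^{-1/2}))J(x)$.*

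*Proof.* Let $\tau$ be the unit shift. In both cases $\|F\|\le1$ and $\|(\tau-I)F\|\le2/\sqrt n$. For the moving average, this follows from $(\tau-I)F=(\tau^n-I)/n$. For blocks, the nonzero entries of $(\tau-I)Fv$ are differences of consecutive block means, and their squares sum to at most $4\|v\|^2/n$.

Hence $\|(\tau^{\pm s}-I)F\|\le2s/\sqrt n$. Since $A-\Lambda I=\lambda\sum_{s\ge1}\gamma^{s-1}(\tau^s-I)$, both $(A-\Lambda I)F$ and $(A^\top-\Lambda I)F$ have norm $O(n^{-1/2})$. The three quantities therefore differ by $O(n^{-1/2})\|x\|\|v\|$, and $\|x\|^2\le J(x)/\mu$.

The mean of the first two is the symmetric bilinear form of $J$ at $(x,Fv)$. By Cauchy–Schwarz and (2), it is at most $\sqrt{\Lambda J(x)}\|v\|$. For the last claim, take $v=F^\top x$. □

**Lemma A.2 (Shrinking).** *Take two instances with the same quotas and with windows $(U_i)$ and $(W_i)$ in $\mathbb Z$. If every period of $W_i$ is within distance $\theta|U_i|$ of $U_i$, then $\mathrm{OPT}_2(U)\le(1+2\theta)\,\mathrm{OPT}_2(W)$.*

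*Proof.* Let $u$ be the optimal aggregate for $(U_i)$, and put $m_i=\min_{t\in U_i}u_t$. By optimality, agent $i$ buys only where $u_t=m_i$. Thus $\|u\|^2=\sum_iB_im_i$.

Let $\bar u_t=\max\{m_i:t\in W_i\}$, with an empty maximum equal to zero. Fix $y>0$. If $m_i>y$, then $U_i$ lies in a maximal interval $C$ of $\{u>y\}$, and $W_i$ lies within distance $\theta|C|$ of $C$. Hence $|\{\bar u>y\}|\le(1+2\theta)|\{u>y\}|$. Integrating against $2y\,dy$ gives $\|\bar u\|^2\le(1+2\theta)\|u\|^2$.

Every feasible aggregate $q$ for $(W_i)$ now satisfies $\|u\|^2\le\langle q,\bar u\rangle\le\sqrt{1+2\theta}\,\|q\|\|u\|$. □

**Lemma A.3 (Removing Memory).**

(a) *If all windows have length at least $M^{10}$, then $\Lambda\,\mathrm{OPT}_2\le(1+O(M^{-1/2}))\,\mathrm{OPT}$.*

(b) *Take a profile for an $n$-stretch, with aggregate $q$. Its block sums, divided by $n$, form a profile for the original instance whose aggregate $Q$ satisfies $\Lambda n\|Q\|^2\le(1+O(n^{-1/2}))J(q)$. Conversely, repeating each entry of an original profile $n$ times gives $J(q)\le\Lambda n\|Q\|^2$. In particular,*

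$$\mathrm{ON}(\mathcal D^{(n)})=(1+o(1))\,\Lambda n\,\mathrm{ON}_2(\mathcal D). \tag{3}$$

*Proof.* For (a), let $q$ attain OPT. Then $F_M^\top q$ is feasible once each window is extended by $M$ periods to the left. Apply Lemma A.2 with $\theta=1/M$, and then Lemma A.1.

For (b), use Lemma A.1 with block means, and (2). Windows of a stretch open only at the start of a block, so both transformations respect the planner's information. □

## B Price-Blind Learning: The Proof of Theorem 3.1

Block sums preserve price-blindness. By Lemma A.3(b), it suffices to find $\mathcal D$ with two properties. The first arrival must reveal all window totals, and every price-blind aggregate $Q$ must satisfy $\mathbb E\|Q\|^2\ge(C_0-\varepsilon/2)\,\mathbb E[\mathrm{OPT}_2]$. Below, $o(1)$ refers to an integer $h\to\infty$.

**A Constant Potential.** We use a classical identity (Pólya & Szegő, 1931):

$$\int_0^1\frac{dz}{(z(1-z))^{1/4}\,|t-z|^{1/2}}=\pi\sqrt2\qquad\text{for all }t\in[0,1]. \tag{4}$$

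To verify it, let $\Phi(z)=z^{-1/4}(z-1)^{-1/4}(z-t)^{-1/2}$ with principal branches. This function extends holomorphically to $\mathbb C\setminus[0,1]$ and is asymptotic to $1/z$ at infinity. Its singularities are integrable, so Cauchy's theorem gives $-\int_0^1\operatorname{Im}\Phi(z+i0)\,dz=\pi$. The phase is $-3\pi/4$ on $(0,t)$ and $-\pi/4$ on $(t,1)$. In both cases $-\operatorname{Im}\Phi=|\Phi|/\sqrt2$, which proves (4).

**The Distribution.** Let $T=h^2+2h$, and draw $t_0$ uniformly from $\{h+1,\dots,h+h^2\}$. For integers $a,b\ge1$ with $a+b\le h$, put

$$w(a,b)=\frac{(ab)^{-1/4}}{a+b}.$$

Create $\lfloor w(a,b)/\sigma\rfloor$ agents with window $\{t_0-a,\dots,t_0+b\}$ and quota $\sigma$. Choose $\sigma$ so small that the concentration is at most $\eta$ and each window has total quota at least $(1-1/h)w(a,b)$. Assign identities by a uniformly random permutation.

The first window opens at $t_0-h+1$ and reveals $t_0$. The planner therefore attains OPT, also after stretching.

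**The Optimum.** Place each agent's quota at $t_0+b$ if $b\ge a$, and at $t_0-a$ otherwise. Since $w$ is symmetric and decreasing in each argument, the demand at $t_0\pm b$ is at most

$$\int_0^bw(a,b)\,da=\frac{d}{\sqrt b},\qquad d:=\int_0^1\frac{4y^2\,dy}{1+y^4}=\frac{\pi-2\ln(1+\sqrt2)}{\sqrt2}.$$

Hence $\mathrm{OPT}_2\le2d^2(1+\ln h)$.

**Any Price-Blind Profile.** Let $f_t=(|t-t_0|+1)^{-1/2}$ for $|t-t_0|\le h$, and $f_t=0$ otherwise. Then $\|f\|^2=(2+o(1))\ln h$.

Identities are random and quotas are equal. Hence, given $t_0$, an agent with window $W$ has expected schedule $\sigma\phi_W$, where the probability vector $\phi_W$ does not depend on $t_0$.

Fix $2\le\ell\le h$ and $h\le s\le h^2$. The window $\{s,\dots,s+\ell\}$ occurs with $t_0=s+a$ for every $1\le a<\ell$, each with probability $h^{-2}$. Summing over these windows gives

$$\mathbb E\langle Q,f\rangle\ge\Big(1-\frac1h\Big)^2\sum_{\ell=2}^h\Gamma_\ell,\qquad \Gamma_\ell:=\min_{0\le j\le\ell}\ \sum_{a=1}^{\ell-1}\frac{w(a,\ell-a)}{(|j-a|+1)^{1/2}} .$$

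At a minimizer $j=j_\ell$,

$$\ell\,\Gamma_\ell=\frac1\ell\sum_{a=1}^{\ell-1}\Big(\frac a\ell\Big(1-\frac a\ell\Big)\Big)^{-1/4}\Big(\frac{|j_\ell-a|+1}{\ell}\Big)^{-1/2}.$$

This is the integral of a step function. Along any subsequence with $j_\ell/\ell\to t$, these functions converge almost everywhere to the integrand of (4). Fatou's lemma gives $\liminf_\ell\ell\,\Gamma_\ell\ge\pi\sqrt2$. Therefore $\mathbb E\langle Q,f\rangle\ge(\pi\sqrt2-o(1))\ln h$.

By Cauchy–Schwarz, $\mathbb E\|Q\|^2\ge(\pi^2-o(1))\ln h$. The ratio to $\mathrm{OPT}_2$ is at least $\pi^2/(2d^2)-o(1)=C_0-o(1)$. □

## C Learning within One Episode: The Proof of Theorem 4.1

In Sections C.1 and C.2, all agents probe, but their remaining purchases are arbitrary, subject only to feasibility and the timing of Section 4. For a random vector, write $\|v\|_*=(\mathbb E\|v\|^2)^{1/2}$.

### C.1 Accuracy of the Estimates

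**Lemma C.1.** *For a class $c$ of level $H$, let $\zeta_c=Z_c-\kappa\delta B_c$, and let $\mathcal B_c$ be the event $b_c<(1-1/M)\kappa\delta B_c$. Then*

$$\mathbb E[\zeta_c^2]\le\mathbb E[Y_c^2]\qquad\text{and}\qquad\Pr(\mathcal B_c)\le\exp(-H^{1/4}/8).$$

*Proof.* Put $\beta=\kappa\delta B_c$. For $t\in D_c$, write $P_t=P'_t+\beta\xi_{c,t}/H$. By the timing, $\xi_{c,t}$ is independent of $P'_t$ and the past jointly. Thus $\zeta_c=\sum_{t\in D_c}\xi_{c,t}P'_t$ is a sum of martingale differences. With $S=\sum_{t\in D_c}(P'_t)^2$, we obtain

$$\mathbb E[\zeta_c^2]=\mathbb E[S]=\mathbb E[Y_c^2]-\beta^2/H .$$

The event $\mathcal B_c$ is empty if $\beta=0$. Otherwise, on $\mathcal B_c$ we have $\zeta_c<-\beta/M$ and $Y_c<\beta H^{-1/4}$. The second inequality gives $\sqrt S\le Y_c+\beta/\sqrt H\le2\beta H^{-1/4}$.

Since $\cosh u\le e^{u^2/2}$, we have $\mathbb E\exp(-\theta\zeta_c-\theta^2S/2)\le1$ for every $\theta>0$. Markov's inequality with $\theta=\sqrt H/(4M\beta)$ yields $\Pr(\mathcal B_c)\le\exp(-\sqrt H/(8M^2))$. Finally, $M^2\le H^{1/4}$. □

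### C.2 Size of the Probe and the Recommendation

**Lemma C.2.** *Let $p=\sum_ip_i$ and $v=\sum_cB_c\tilde y_c$. On every history,*

$$\|p\|\le O(M^{-1/4})\sqrt{\mathrm{OPT}_2}. \tag{5}$$

*Moreover,*

$$\|v\|_*\le(1+O(1/M))\sqrt{R\,\mathrm{OPT}_2}+O(M^{-1/4})\|P\|_* . \tag{6}$$

*Proof.* The probes in first cells are at most $2\delta$ times the uniform schedule of the instance with windows $D_c$. The uniform schedule is 8-competitive, and Lemma A.2 applies with $\theta=2M$. So their norm is at most $2\delta\sqrt{8(1+4M)\mathrm{OPT}_2}$. The same holds for last cells, which proves (5).

Let $\mathcal O$ be the value of $\mathrm{OPT}_2$ for windows $U_c$ and quotas $B_c$. Every period of a window is within $2H$ of its core. Lemma A.2 gives $\mathcal O\le(1+4/(M-3))\mathrm{OPT}_2$. Since purchases are nonnegative, we also have $\sum_cB_c^2/|U_c|\le\mathcal O$.

Put $\hat B_c=b_c/(\kappa\delta)$. Coordinatewise,

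$$v\le\frac{M}{M-1}\sum_c\hat B_c\tilde y_c+\sum_c\mathbb 1_{\mathcal B_c}B_c\tilde y_c . \tag{7}$$

Also $\hat B_c\le B_c+e_c$, where $e_c=(|\zeta_c|+H^{1/4}Y_c)/(\kappa\delta)$. One way to serve the quotas $B_c+e_c$ is to schedule $B_c$ optimally and $e_c$ uniformly. The scheduler's guarantee and the homogeneity of $\mathrm{OPT}_2$ therefore give

$$\Big\|\sum_c\hat B_c\tilde y_c\Big\|\le\sqrt R\,\Big(\sqrt{\mathcal O}+\Big\|\sum_c\frac{e_c}{|U_c|}\mathbb 1_{U_c}\Big\|\Big). \tag{8}$$

We take $R\le8$ throughout, as the uniform schedule already achieves this.

We bound the two error sums one level at a time. At level $H$, each period lies in at most $2M^2$ cores, and each cell is the first cell of at most $2M$ classes. Moreover, $MH/2\le|U_c|\le2MH$. Lemma C.1 gives $\mathbb E[e_c^2]\le4\sqrt H\,\mathbb E[Y_c^2]/(\kappa\delta)^2$. With sums over the classes of level $H$,

$$\Big\|\sum_c\frac{e_c}{|U_c|}\mathbb 1_{U_c}\Big\|_*^2\le2M^2\sum_c\frac{\mathbb E[e_c^2]}{|U_c|}\le\frac{32M^{7/2}}{\kappa^2\sqrt H}\,\|P\|_*^2 .$$

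Similarly, using $\|\tilde y_c\|\le1$ and $M^3\le H$,

$$\Big\|\sum_c\mathbb 1_{\mathcal B_c}B_c\tilde y_c\Big\|_*^2\le2M^2e^{-H^{1/4}/8}\sum_cB_c^2\le4H^2e^{-H^{1/4}/8}\,\mathcal O=O(1/H)\,\mathcal O .$$

Take square roots and sum over the powers of two $H\ge M^8$. Both series are geometric. They total $O(M^{-1/4})\|P\|_*$ and $O(M^{-4})\sqrt{\mathcal O}$, respectively. Substituting in (7) and (8) proves (6). □

### C.3 Putting Everything Together

*Part 1.* When all agents follow the recommendation, $q=p+(1-2\delta)F_Mv$. By (2),

$$\sqrt{\mathbb E J(q)}\le\sqrt\Lambda\,(\|p\|_*+\|v\|_*)\qquad\text{and}\qquad\|P\|_*\le\Lambda\sqrt{\mathbb EJ(q)/\mu}+\|\nu\|_* .$$

Lemmas C.2 and A.3(a) now give

$$\sqrt{\mathbb EJ(q)}\le\big(1+O(M^{-1/4})\big)\sqrt{R\cdot\mathrm{OPT}}+O(M^{-1/4})\Big(\sqrt{\mathbb EJ(q)}+\|\nu\|_*\Big).$$

The cost is finite because purchases are bounded. For $M\ge M_0$ we move its multiple to the left.

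*Part 2.* Given any instance, simulate the rule on its $n$-stretch with $n\ge L$. Output the expected block sums divided by $n$. This is a scheduler, since no window opens inside a block. By Jensen's inequality and Lemma A.3(b), it is $(1+O(n^{-1/2}))R'$-competitive for every horizon. Let $n\to\infty$. □

## D Selfish Learning: The Proof of Theorem 5.1

### D.1 Regret

The entries of $g_i$ lie in $[0,2\Lambda V]$, so $\ell_j^k\in[0,G]$. Exponential weights with step $\theta$ has regret at most $\ln(1/\alpha_j)/\theta+\theta KG^2/8$ on every loss sequence in $[0,G]$ (Cesa-Bianchi & Lugosi, 2006, Chapter 2). With $\theta=1/(G\sqrt K)$, this gives

$$\sum_k\langle g_i^k,\,x_i^k-z_i^{j,k}\rangle\le\rho_j . \tag{9}$$

By (2), an agent's cost is convex in its own schedule. Part 1 follows.

### D.2 From Regret to Social Cost

In this appendix, $\|v\|_*^2=\sum_k\mathbb E\|v^k\|^2$.

**Lemma D.1.** *Suppose policy $j$ has the form $F_M\tilde y_W$, where $\tilde y_W\ge0$ is common to all agents with window $W$. Let $v=\sum_WB_W\tilde y_W$. For concentration at most $\eta\le1$ and $M\ge M_0$,*

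$$\sqrt{\mathcal J_K}\le\big(1+O(M^{-1/4})\big)\Big(\sqrt{c(\eta)\Lambda}\,\|v\|_*+\sqrt{N\rho_j}\Big).$$

*Proof.* Consider one episode. Put $v_i=B_i\tilde y_{W_i}$, $z_i=p_i+(1-2\delta)F_Mv_i$ and $z=\sum_iz_i$. Then

$$J(q)=\sum_i\langle g_i,x_i-z_i\rangle+\langle z,Aq\rangle+\sum_i\big(\langle x_i,Az_i\rangle-J(x_i)\big). \tag{10}$$

Let $\chi=(1+O(M^{-1/2}))\sqrt\Lambda$ be the constant of Lemma A.1, and let $\chi'=\Lambda/\sqrt\mu$. That lemma and (2) give

$$\langle z,Aq\rangle\le(\chi\|v\|+\chi'\|p\|)\sqrt{J(q)}.$$

They give the analogous bound for each $\langle x_i,Az_i\rangle$. Maximizing over $\sqrt{J(x_i)}$ yields

$$\langle x_i,Az_i\rangle-J(x_i)\le\tfrac14(\chi\|v_i\|+\chi'\|p_i\|)^2 .$$

By nonnegativity, $\sum_i\|p_i\|^2\le\|p\|^2$ and $\sum_i\|v_i\|^2\le\eta\sum_WB_W^2\|\tilde y_W\|^2\le\eta\|v\|^2$.

Set $X=\sqrt{\mathcal J_K}$, $a=\chi\|v\|_*$ and $a'=\chi'\|p\|_*$. Sum (10) over episodes and take expectations. Using (9) and the Cauchy–Schwarz and Minkowski inequalities,

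$$X^2\le N\rho_j+(a+a')X+\tfrac14(\sqrt\eta\,a+a')^2 .$$

Solving this quadratic inequality gives

$$X\le\frac{a+a'+\sqrt{(a+a')^2+(\sqrt\eta\,a+a')^2}}2+\sqrt{N\rho_j}\le\sqrt{c(\eta)}\,a+2a'+\sqrt{N\rho_j}.$$

Since $q$ is feasible, $\mathrm{OPT}_2\le\|q\|^2\le J(q)/\mu$ in every episode. So (5) gives $a'=O(M^{-1/4})X$. We move this term to the left, enlarging $M_0$ if necessary. □

*Proof of Part 2.* Apply (6) in each episode, conditional on the past and on the instance. Minkowski's inequality and Lemma A.3(a) give

$$\sqrt\Lambda\,\|v\|_*\le\big(1+O(M^{-1/2})\big)\sqrt{R\textstyle\sum_k\mathbb E[\mathrm{OPT}^k]}+O(M^{-1/4})\|P\|_* .$$

Here $\|P\|_*\le\Lambda\sqrt{\mathcal J_K/\mu}$. Substitute into Lemma D.1 and absorb the last term. □

### D.3 The Planner as a Table Policy

From here on, constants may depend on the distribution of window totals. Let $T_0$ be the horizon of $\mathcal D$.

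Fix a plan attaining $\mathrm{ON}_2(\mathcal D)$. In period $e\in[T_0]$, it buys a fraction $\phi_{W,e}$ of $B_W$, which depends on the totals of the windows opened so far. Its aggregate is $Q_e=\sum_WB_W\phi_{W,e}$. Define the fractions arbitrarily for empty windows. On a history outside the support, let every open window buy all that remains. The fractions then sum to one on every history.

Now consider the $n$-stretch, and put $m=\lceil2nT_0/M\rceil$. Every cell has length at most $nT_0/M$. For large $M$, two facts follow:

- Distinct stretched windows have distinct classes $c(W)$. Hence $B_{c(W)}=nB_W$.
- The statistic $Z_{c(W)}$ is available after the first $m$ periods of the block in which $W$ opens.

Decode $B_W$ by comparing $Z_{c(W)}$ with rational thresholds. Place these in the middle thirds of the gaps between the possible values of $\kappa\delta nB_W$.

The *planner policy* evaluates $\phi_{W,e}$ at the decoded totals. It spreads this fraction evenly over periods $m+1,\dots,n-M$ of block $e$, calls the result $\tilde y_W$, and plays $F_M\tilde y_W$. This is a unit policy.

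*Proof of Part 3.* Replace the fractions by feasible rational ones, at the price of a factor $1+o(1)$ in $\mathbb E\|Q\|^2$. The planner policy is then a table policy.

By Chebyshev's inequality and Lemma C.1, some total is decoded incorrectly in episode $k$ with probability

$$O\big(\mathbb E\|P^k\|^2/(\delta n)^2\big)=O\big(\mathbb E[J(q^k)]/(\delta n)^2\big).$$

With correct decoding, $\|v\|^2=n^2\|Q\|^2/(n-m-M)$. In every case, $\|v\|^2=O(n)$. Therefore

$$\|v\|_*^2\le(1+o(1))\,Kn\,\mathrm{ON}_2(\mathcal D)+O\big(1/(\delta^2n)\big)\,\mathcal J_K ,$$

where $o(1)$ refers to $n\to\infty$, uniformly in $K$.

Since $\delta^2n\to\infty$, we can substitute into Lemma D.1 and absorb the last term. For fixed $n$, we have $\rho_j/K\to0$. Thus

$$\limsup_{K\to\infty}\mathcal J_K/K\le(1+o(1))\,c(\eta)\,\Lambda n\,\mathrm{ON}_2(\mathcal D),$$

and (3) completes the proof. □

## E Incentives: The Proof of Theorem 6.1

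Put $\sigma=1/r$ and $M=\lceil r^{8/7}\rceil$. As $r\to\infty$,

$$1/M=o(\sigma),\qquad\sigma=o(\delta),\qquad\delta^2M\to0. \tag{11}$$

Below, $o(\cdot)$ refers to taking $n\to\infty$ and then $r\to\infty$, uniformly over deviations.

Every agent has quota $\sigma n$. It probes, and places the rest by the planner policy of Section D.3 with the exact optimal fractions. On every history, compliant agents together buy $O(\delta M)$ per period in probes and $O(1)$ per period otherwise.

**The Planner's Optimality Condition.** Fix an agent $i$ with window $W$. Given the totals, the probability that $i$ has this window is proportional to $B_W$. Its posterior $\mathbb E_W$ is thus the prior reweighted by $B_W$.

Let $(\psi_e)$ be any fractions on $W$ that sum to one, where $\psi_e$ depends only on the totals opened by $e$ and on independent randomness. First-order optimality of the plan gives $\mathbb E[B_W\sum_eQ_e(\psi_e-\phi_{W,e})]\ge0$. Equivalently,

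$$\mathbb E_W\sum_eQ_e\psi_e\ \ge\ \mathbb E_W\sum_eQ_e\phi_{W,e}=:\vartheta_W . \tag{12}$$

**One Agent Cannot Corrupt the Decoding.** Let $i$ play any strategy, with realized schedule $x$. Write $P=Aq_{-i}+Ax$. The term $Ax$ changes each $Z_c$ by at most $\|Ax\|_1\le\Lambda\sigma n$.

The term $Aq_{-i}$ contributes $\kappa\delta$ times the other agents' quota in class $c$, which is within $\kappa\delta\sigma n$ of $\kappa\delta B_c$. It also contributes a sum of $O(n)$ martingale differences of size $O(\delta M)$, as in Lemma C.1. This remains true if $i$ uses the current coins, because the others react only in later periods.

The thresholds are at distance $\Omega(\delta n)$ from the true values. By (11) and Chebyshev's inequality, for large $r$ the probability of a decoding error tends to zero as $n\to\infty$.

**Cost of Any Deviation.** Suppose decoding is correct. The others then buy at least $(1-2\delta)(Q_e-\sigma)$ in each of the periods $m+M,\dots,n-M$ of block $e$. Discard the first $\lceil\sqrt n\rceil$ of these, to let impact build up. Then $(Aq_{-i})_t\ge\Lambda Q_e-o(1)$ in block $e$, outside an exceptional set $E$ of $O(n/M)$ periods in total.

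Let $\psi_e$ be the share of its quota that $i$ buys in block $e$. Let $C$ be a constant bounding $\Lambda Q_e$. Since $Aq_{-i}\ge0$, (2) gives

$$\langle x,P\rangle=\langle x,Aq_{-i}\rangle+J(x)\ge\Lambda\sigma n\sum_eQ_e\psi_e-o(\sigma n)+\sum_{t\in E}(\mu x_t^2-Cx_t).$$

The last sum is at least $-C^2|E|/(4\mu)$, which is $-o(\sigma n)$ by (11).

Prices up to the end of block $e$ depend only on the totals opened by then, the coins, and $i$'s own type and randomness. So (12) applies to $\psi$. Costs are nonnegative when decoding fails. Hence every strategy has conditional expected cost at least $\sigma n(\Lambda\vartheta_W-o(1))$.

**Cost of Compliance.** Now let $i$ comply, and again suppose decoding is correct. Its cost has three parts.

- Its probe has size $2\delta\sigma n$ and pays prices $O(\delta M)$. This costs $O(\delta^2M\sigma n)=o(\sigma n)$.
- Its other purchases have rate $O(\sigma)$. The impact of all probes adds $O(\sigma)\|Ap\|_1=O(\delta\sigma n)=o(\sigma n)$ to their cost.
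- These other purchases occur after the first $m$ periods of a block $e$. There, the impact of all non-probe purchases is at most $\Lambda Q_e+o(1)$.

For fixed $r$, the cost is $O(n)$ on every history, so decoding errors contribute $o(\sigma n)$ in expectation. The conditional expected cost of compliance is therefore at most $\sigma n(\Lambda\vartheta_W+o(1))$. This proves Part 2.

Summing over agents gives

$$\mathbb E[J(q)]\le\Lambda n\sum_W\mathbb E[B_W]\,\vartheta_W+o(n)=\Lambda n\,\mathbb E\|Q\|^2+o(n).$$

The plan attains $\mathrm{ON}_2$, which does not depend on $r$. Part 1 now follows from (3). □
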